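\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\DT}{\mathsf{DT}}
\newcommand{\OR}{\mathsf{OR}}
\newcommand{\MAX}{\mathsf{MAX}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\title{Noisy Computing of Bottleneck Functions:\\ Optimization Can Be Harder Than Decision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every nonconstant monotone Boolean function $f$ of $n$ bits has a bottleneck version $\MAX_f$: among $n$ distinct reals, find the largest entry such that $f$ accepts the set of entries at least as large. For $f=\OR$ this is the maximum. When each answer is flipped with a fixed, known probability $p\in(0,1/2)$ and the error probability $\delta$ vanishes, computing $\OR$ from readings and $\MAX$ from comparisons are known to cost the same to leading order. We determine how far this agreement extends. For every $f$, the problem $\MAX_f$ is at least as hard as $f$, up to the cost of checking one bit, and it can be solved with
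\[
(1+o(1))\frac{n\log(n/\delta)}{D_{\mathsf{KL}}(p\|1-p)}
\]
comparisons in expectation. Our main result is that a function as easy as $\OR$ can reach this ceiling. For every $\varepsilon>0$ there are total monotone functions that take $O_{\varepsilon,p}(n)$ noisy readings at constant error probability, but whose bottleneck versions require $(1-\delta-\varepsilon)\,n\log n/D_{\mathsf{KL}}(p\|1-p)$ noisy comparisons. We also give monotone functions, with complexity far below their number of variables, for which the gap is a power $3/2-o(1)$, with or without noise.
\end{abstract}

\section{Introduction}
\citet{feige} studied two models of computation with unreliable answers. In one the algorithm reads bits, and in the other it compares numbers. In both, each answer is flipped independently with probability $p$. The basic problems of the two models are $\OR$ and $\MAX$, and \citet{zhu} showed that their costs agree down to the leading constant: for error probability $\delta=o(1)$, each takes $(1\pm o(1))\,n\log(1/\delta)/D$ queries in expectation, where $D=D_{\mathsf{KL}}(p\|1-p)$. They proved the two results separately, and remarked that the difference between the models prevents an immediate transfer of upper or lower bounds.

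The pair $\OR$, $\MAX$ is one case of a general correspondence. A monotone Boolean function $f$ describes a family of feasible sets. Its \emph{bottleneck problem} $\MAX_f$ asks for the smallest entry of a feasible set whose smallest entry is as large as possible \citep{edmonds}. Majority gives the median, $s$--$t$ connectivity gives the widest path, and an AND--OR formula gives the value of a game tree. Evaluating $f$ is the decision version of $\MAX_f$, since it tells whether the optimum reaches a given threshold.

Binary search solves $\MAX_f$ with about $\log n$ evaluations of $f$. For the maximum, and more generally for selection of any rank \citep{feige}, this overhead can be removed. It is therefore natural to hope for a zero--one principle under which noisy comparison problems of this kind reduce to their Boolean versions. This paper shows that such a principle holds for lower bounds and fails for upper bounds.

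\subsection{Main Contribution}
Fix $p$. We first prove two bounds that hold for every monotone $f$. Any algorithm for $\MAX_f$ gives an algorithm for $f$, query for query, at the extra cost of checking one bit. In the other direction, $(1+o(1))\,n\log(n/\delta)/D$ comparisons always suffice for $\MAX_f$.

The main theorem shows that a linear-cost algorithm for $f$ does not improve this general upper bound, even in its leading constant. For every $\varepsilon>0$ we obtain a monotone $f$ that is computable with $O(n)$ noisy readings at constant error probability, while $\MAX_f$ requires
\[
(1-\delta-\varepsilon)\frac{n\log n}{D}
\]
noisy comparisons. The bound $O(n)$ cannot be lowered either: if $f$ takes $o(n)$ readings, then $\MAX_f$ takes $o(n\log n)$ comparisons at constant error probability. Our functions are designed for the separation, and two of their ingredients are chosen by the probabilistic method.

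A gap is easy to arrange under a promise on the input, by storing the answer for each threshold separately. The difficulty is that $f$ is total, so its answers at different thresholds must be consistent on every input. We achieve this with a secret path in a binary tree of depth $\Theta(\log n)$. Each node has a box that is expensive to open without its key. A box on the path contains the next direction and the key to the \emph{parent's} box. Moving down is therefore expensive, while checking the way back up is cheap. To compare the path with a given string, one finds their branching point by binary search over the depth, and the sizes of the boxes opened in this search form a geometric series. All boxes share the same input bits, in such a way that finding the whole path requires reading almost every bit with high confidence.

\subsection{Related Work}
Sharp constants in the noisy models have been obtained for sorting \citep{guxu}, for $\OR$ and $\MAX$ \citep{zhu}, and for threshold functions \citep{wang,glx25}. \citet{glx25,glx26} proved lower bounds for general Boolean functions in terms of influence and of the sensitivity graph. Such bounds on $f$ cannot give our separation, because our $f$ is easy.

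With exact comparisons, repeated splitting at the median solves every bottleneck problem in $O(n)$ comparisons, as in \citet{camerini}. Parametric search \citep{megiddo} reduces optimization to decision at a quadratic cost, and \citet{chan} removes the overhead for problems that split into smaller copies of themselves. Reductions for game trees appear in \citet{saks} and, in the quantum model, in \citet{cleve}. We know of no earlier superconstant gap between the query complexities of a total monotone $f$ and of $\MAX_f$, with or without noise. The closest result in spirit is that of \citet{drucker09}, who constructs families of total functions with prescribed joint costs. His functions are not required to be nested, as the thresholds of a single quantity are.

Several of our ingredients come from earlier work. Storing a certificate at an address that is hard to find is the cheat sheet method of \citet{abk}. Pointers that make verification cheap appear in \citet{gpw} and \citet{ambainis}. Binary search over prefix lengths is used by \citet{willard}, and overlapping sets of shared variables by \citet{nw}. We hide symbols from a noisy reader by random binning, as in \citet{wyner}. Replacing heavily read data by exact queries goes back to the lower bounds of \citet{feige}.

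\subsection{Paper Organization and Notation}
Section~\ref{sec:problem} defines the problems and states the results. Section~\ref{sec:general} proves the bounds that hold for all $f$, Section~\ref{sec:sep} proves the main theorem, and Section~\ref{sec:ext} gives the polynomial gap. Cited tools and two probabilistic lemmas are in the appendices.

Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. We put
\[
\Lambda=\log\frac{1-p}{p},\qquad D=D_{\mathsf{KL}}(p\|1-p)=(1-2p)\Lambda .
\]
The noise level $p\in(0,1/2)$ is fixed and known, and implied constants may depend on it.

\section{Problem Formulation and Main Results}\label{sec:problem}
\subsection{Noisy Decision Problem}
Throughout, $f:\{0,1\}^n\to\{0,1\}$ is monotone and nonconstant. A \emph{reading} of the $i$th bit of the input $z$ returns $z_i$, flipped with probability $p$ independently of everything else. Algorithms are adaptive and randomized, and they choose when to stop. Let $\N_\delta(f)$ be the infimum of the worst-case expected number of readings, over algorithms that compute $f$ with error probability at most $\delta$ on every input. Let $\DT(f)$ be the least depth of a deterministic, noiseless decision tree for $f$.

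\subsection{Noisy Bottleneck Problem}
Let $x\in\mathbb{R}^n$ have distinct entries, and let $x^{\ge\theta}$ be the indicator vector of $\{i:x_i\ge\theta\}$. Define
\[
\val_f(x)=\max\{x_i: f(x^{\ge x_i})=1\}=\max_{\cS:\,f(\mathbf 1_{\cS})=1}\ \min_{i\in\cS}x_i ,
\]
and let $\MAX_f(x)$ be the index of this entry. Then $\val_f(x)\ge\theta$ if and only if $f(x^{\ge\theta})=1$. A \emph{comparison} of $i$ and $j$ returns the bit $\mathbf 1\{x_i<x_j\}$, flipped independently with probability $p$. We define $\N_\delta(\MAX_f)$ as above, counting comparisons.

\subsection{Main Results}
The first two theorems hold for every $f$.

\begin{theorem}[Lower bound for $\MAX_f$]\label{thm:lower}
For all $\delta,\delta'\in(0,1/2)$,
\[
\N_\delta(\MAX_f)\ \ge\ \N_{\delta+\delta'}(f)-\frac{\log(1/\delta')+\Lambda}{D}.
\]
\end{theorem}

\begin{theorem}[Upper bounds for $\MAX_f$]\label{thm:upper}
As $n\to\infty$, uniformly in $f$ and $\delta\in(0,1/2)$,
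\begin{enumerate}[label=(\alph*)]
\item $\N_\delta(\MAX_f)\le(1+o(1))\,n\log(n/\delta)/D$;
\item $\N_{1/3}(\MAX_f)=O\big(\N_{1/3}(f)\log n+n\log\log n\big)$.
\end{enumerate}
\end{theorem}

The next theorem is our main result.

\begin{theorem}[Separation]\label{thm:main}
For every $\varepsilon\in(0,1/2)$ there are a constant $C$ and monotone functions $f_n:\{0,1\}^n\to\{0,1\}$, depending only on $\varepsilon$, such that for all $n\ge n_0(\varepsilon,p)$ and all $\delta\in(0,1/2)$,
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle \DT(f_n)\le\frac{Cn}{\log n}$ \ and \ $\displaystyle \N_\delta(f_n)\le\frac{Cn}{D}\Big(1+\frac{\log(1/\delta)}{\log n}\Big)$;
\item $\displaystyle \N_\delta(\MAX_{f_n})\ge(1-\delta-\varepsilon)\frac{n\log n}{D}$.
\end{enumerate}
\end{theorem}

Suppose that $\delta=o(1)$ and $\log(1/\delta)=o(\log n)$. Letting $\varepsilon\to0$ slowly and using Theorem~\ref{thm:upper}(a), we obtain functions with
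\[
\N_\delta(f_n)=o\Big(n\log\frac1\delta\Big)\qquad\text{and}\qquad \N_\delta(\MAX_{f_n})=(1\pm o(1))\frac{n\log n}{D}.
\]
In this range $f_n$ is cheaper than $\OR$, and yet no bottleneck problem is harder than $\MAX_{f_n}$ to leading order.

\begin{remark}
The gap of order $\log n$ is also present without noise. Suppose that $T\le n$ exact comparisons compute $\MAX_{f_n}$ with error probability $1/3$. Checking each of them with error probability $1/(n\log n)$ by Lemma~\ref{lem:check} gives a noisy algorithm of cost $(1+o(1))T\log n/D$. Hence $T=\Omega(n)$ by part (b), whereas $\DT(f_n)=O(n/\log n)$.
\end{remark}

\begin{theorem}[Polynomial gap]\label{thm:poly}
For every large integer $v$ there is a monotone $f$ on $2^{O(v\log v)}$ bits with $\DT(f)=O(v^2\log^2v)$, such that computing $\MAX_f$ with error probability $1/3$ takes $\Omega(v^3)$ comparisons in expectation, even if they are exact. In particular, $\N_{1/3}(\MAX_f)\ge\N_{1/3}(f)^{3/2-o(1)}$.
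\end{theorem}

\section{General Bottleneck Problems}\label{sec:general}
We write $\textsc{Check}(\eta)$ for the sequential test of Lemma~\ref{lem:check}. It determines the true answer to one query with error probability at most $\eta$, at expected cost at most $(\log(1/\eta)+\Lambda)/D$.

\subsection{Lower Bound}
The idea is to encode bits as the signs of numbers with known, distinct absolute values. Each comparison then depends on only one bit.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $z\in\{0,1\}^n$, put $x_i=(2z_i-1)\,i$. For $i<j$ we have $x_i<x_j$ exactly when $z_j=1$. So one noisy reading simulates one noisy comparison exactly. Moreover $x^{\ge0}=z$, so $f(z)=1$ if and only if $\val_f(x)>0$. In other words, $f(z)=z_{i^*}$ for $i^*=\MAX_f(x)$. We run an algorithm for $\MAX_f$ and apply $\textsc{Check}(\delta')$ to the bit that it selects.
\end{proof}

For example, Theorem~\ref{thm:lower} derives the sharp lower bound for $\MAX$ from the one for $\OR$. It also transfers the $\Omega(v^2\log v)$ bounds of \citet{glx25} for connectivity and $s$--$t$ connectivity to bottleneck spanning trees and widest paths in the complete graph on $v$ vertices.

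The same encoding reduces both of our separations to a question about integer-valued functions.

\begin{lemma}\label{lem:embed}
Let $h:\{0,1\}^{n'}\to\{0,\dots,K-1\}$ be monotone, and suppose that each predicate $h(z)\ge t$ has a decision tree of depth at most $d$. Then there is a monotone $f$ on $n'+K$ bits with $\DT(f)\le d+\lceil\log_2(K+1)\rceil$ and the following property. Every algorithm for $\MAX_f$ yields an algorithm that computes $h$ from readings, with no larger error probability and no more queries. This holds both with and without noise.
\end{lemma}

\begin{proof}
For $y\in\{0,1\}^K$ define $t(y)$ by binary search. Start with the range $\{0,\dots,K\}$, read $y_j$ at a midpoint $j$, keep the values $\ge j$ if $y_j=1$ and the values $<j$ otherwise, and repeat until one value is left. Then $t(1^j0^{K-j})=j$. The map $t$ is monotone, since at the first differing answer the larger input moves to the upper part. Put
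\[
f(y,z)=\mathbf 1\{t(y)+h(z)\ge K\}.
\]
This function is monotone and nonconstant, and it has a decision tree of the stated depth.

Given $z$, give the variable $y_j$ the value $1/(j+1)$ and the variable $z_i$ the value $(2z_i-1)i$. The true answer to any comparison is a known constant, a bit of $z$, or the complement of a bit of $z$. At threshold $1/(j+1)$ the Boolean input is $(1^j0^{K-j},z)$. At thresholds above $1/2$ we have $y=0$, so $f=0$. Hence $\MAX_f$ selects $y_{K-h(z)}$, which reveals $h(z)$.
\end{proof}

\subsection{Upper Bound}
Algorithm~\ref{alg:upper} locates every entry between two pivots. Confirming both sides for every entry would cost twice the claimed bound. Instead we arrange the entries in short chains, so that one confirmed comparison serves two entries, as comparisons of neighbors do in noisy sorting \citep{guxu}. A \emph{rough}, \emph{link} or \emph{careful} comparison is a call of \textsc{Check} with error probability $1/\log^3n$, $\delta/(4n)$ or $\delta/n^2$, respectively.

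\begin{algorithm}[ht]
\caption{Computing $\MAX_f$ from noisy comparisons}\label{alg:upper}
\begin{enumerate}
\item Choose $\lceil\log^4n\rceil$ random pivots and sort them by careful comparisons of all pairs. They divide the line into \emph{buckets}.
\item Guess the bucket of every other entry by binary search with rough comparisons.
\item Split the entries with a common guess into groups of size $\lceil\log\log n\rceil$, with at most one smaller group per bucket. Order each group by rough comparisons of all pairs, arbitrarily if the answers are inconsistent.
\item For each group, list its lower pivot, its members in order, and its upper pivot, omitting a pivot that does not exist. Make a link comparison of each consecutive pair. If all of them confirm the order, keep the guesses. Otherwise locate each member by binary search with careful comparisons.
\item Evaluate $f(x^{\ge\theta})$ at every pivot $\theta$, which needs no further queries. Merge sort, with careful comparisons, the bucket just above the largest accepted pivot, or the lowest bucket if no pivot is accepted. Among this pivot and this bucket, output the largest $x_i$ with $f(x^{\ge x_i})=1$.
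\end{enumerate}
\end{algorithm}

\subsubsection{Error Analysis}
There are at most $n+n/\log\log n+O(\log^4n)=(1+o(1))n$ link comparisons and $O(n\log n)$ careful comparisons. For large $n$, all of them are correct with probability at least $1-\delta$. In that case every entry ends in its true bucket and the output is $\MAX_f(x)$.

\subsubsection{Query Analysis}
The link comparisons cost at most $(1+o(1))\,n\log(n/\delta)/D$ in expectation. There are $O(n\log\log n)$ rough comparisons, and they cost $O(n(\log\log n)^2)$. A careful comparison costs $O(\log(n/\delta))$, so it remains to show that their expected number is $o(n)$.

A fixed run of $\lceil n/\log^2n\rceil$ consecutive entries contains no pivot with probability at most $e^{-\log^2n}$. So, except with probability $O(1/n)$, the pivots are sorted correctly and every true bucket has at most $n/\log^2n$ entries. The exceptional event contributes $O(\log n)$ careful comparisons in expectation.

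Outside this event, call a group \emph{spoiled} if some rough or link comparison involving one of its members is wrong. An unspoiled group keeps its guesses, and they are correct. Each wrong comparison spoils at most one group, so spoiled groups contain $O(n/\log^2n)$ entries in expectation. Step 4 relocates only these entries, and Step 5 sorts only entries from these groups and from one true bucket. Each entry accounts for $O(\log n)$ careful comparisons, for a total of $O(n/\log n)$. This proves Theorem~\ref{thm:upper}(a).

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Comparisons with $x_j$ are noisy readings of $x^{\ge x_j}$. So we can test whether $\val_f(x)\ge x_j$, with error probability at most $1/3$, at expected cost $O(\N_{1/3}(f))$.

Merge sort $\lceil n/\log^2n\rceil$ random pivots with careful comparisons, at cost $O(n)$. With probability $1-o(1)$ every bucket has at most $\log^4n$ entries. By Lemma~\ref{lem:search}, $O(\log n)$ tests find the consecutive pivots that enclose $\val_f(x)$. Compare every entry with these pivots by $\textsc{Check}(1/\log^5n)$, at total cost $O(n\log\log n)$. Keep the lower pivot and the entries that appear to lie in the bucket, and abort if more than $n/\log^2n$ are kept. If the enclosing pivots are correct, then with probability $1-o(1)$ there is no abort and the whole bucket is kept. Merge sort the kept entries with careful comparisons and apply Lemma~\ref{lem:search} to them. The total error probability is at most $1/5+o(1)$.
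\end{proof}

\section{Separating Decision from Optimization}\label{sec:sep}
In this section we prove Theorem~\ref{thm:main}. Put $\gamma=\varepsilon/5$ and $\tau=\lceil(4/\gamma)\log(8/\gamma)\rceil$. Let $r=2^\ell$ be the power of two with $\frac\gamma8\log_2n<r\le\frac\gamma4\log_2n$, and set
\[
K=2^{r-1},\qquad R=r^5,\qquad W=r^8 .
\]
We identify $\{0,\dots,K-1\}$ with $\{0,1\}^{r-1}$, most significant bit first. We assume throughout that $n$ is large.

\subsection{Construction}
We first define a function $H$ of abstract variables called slots, and then encode the slots by bits.

\subsubsection{Boxes and Keys}
A \emph{node} is a binary string $u$ of length at most $r-2$. Its \emph{level} is $|u|+1\in[r-1]$, and its \emph{grade} $g(u)$ is the exponent of the largest power of two dividing its level. Each node has a \emph{box} $B_u$, which is an array of \emph{slots} with $R$ rows and $w_u=r^3/2^{g(u)}$ columns. Thus
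\[
|B_u|=W/2^{g(u)}\ge r^7 .
\]

A \emph{key} is a list of $R$ entries, one per row. Each entry is either the word ``live'' or a set of $\tau$ column numbers from $[r^3]$. Let $\cG$ be the set of pairs (bit, key), identified in any way with a cyclic group. A \emph{proper} state of a slot consists of a flag, which says whether the slot is \emph{marked}, and a \emph{share} in $\cG$. A slot may also be in state $\bot$ or $\top$. We order the states by placing $\bot$ below and $\top$ above all proper states, with distinct proper states incomparable. We order $\cG\cup\{\bot,\top\}$ in the same way, and tuples coordinatewise.

A key is \emph{admissible} for $B_u$ if it declares at most $2r^2$ rows live and its column numbers are at most $w_u$. It then \emph{names} all slots of the rows it declares live, and the $\tau$ listed slots of each other row. It names at most
\[
L=(\tau+2)r^5
\]
slots. The key \emph{fits} if it is admissible, all named slots are proper, every row declared live has fewer than $\tau$ marks, and the listed slots of the other rows are all marked. The \emph{content} revealed by a fitting key is the sum of the shares in the rows it declares live.

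\begin{lemma}\label{lem:box}
There is a monotone map $V_u$ from states of $B_u$ to $\cG\cup\{\bot,\top\}$ such that, whenever a key fits, $V_u$ equals the content that the key reveals.
\end{lemma}

\begin{proof}
Call a state of the box \emph{regular} if some key fits it. Let keys $k,k'$ fit states $\beta\le\beta'$. A slot that is proper in both states is the same in both. So one key cannot declare a row live while the other lists $\tau$ marks in it. Hence the two keys declare the same rows live, these rows agree in $\beta$ and $\beta'$, and the contents are equal. In particular, every regular state has a well-defined content.

Put $V_u(\beta)=\bot$ if no regular state is $\le\beta$. Otherwise put $V_u(\beta)=\top$ if no regular state is $\ge\beta$. In the remaining case, all regular states comparable with $\beta$ have the same content, and we let $V_u(\beta)$ be that content. If $\beta\le\beta'$, $V_u(\beta)\ne\bot$ and $V_u(\beta')\ne\top$, then $\beta$ and $\beta'$ lie between two regular states, so $V_u(\beta)=V_u(\beta')$. This proves monotonicity.
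\end{proof}

\subsubsection{The Function $H$}
Let $\xi$ assign a state to every slot. Algorithm~\ref{alg:walk} defines $H(\xi)\in\{0,1\}^{r-1}$. To \emph{stop low} at $u$ means to output $u0\cdots0$, and to \emph{stop high} means to output $u1\cdots1$.

\begin{algorithm}[ht]
\caption{The walk that defines $H(\xi)$}\label{alg:walk}
Start at the empty string $u$. Repeat the following steps while $|u|<r-1$, and then output $u$.
\begin{enumerate}
\item Inspect $V_u$. Stop low if it is $\bot$, and stop high if it is $\top$. Otherwise write $V_u=(e,k)$, where $e$ is a bit and $k$ is a key.
\item If $u$ is not the root, try $k$ on the box of its parent. Stop low if $k$ is not admissible. Otherwise inspect the named slots in a fixed order, and at the first $\bot$ or $\top$ stop low or high, respectively. If all are proper but $k$ does not fit, stop low.
\item The node $u$ is now \emph{passed}. Move to its child $ue$.
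\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:mono}
The function $H$ is monotone.
\end{lemma}

\begin{proof}
Let $\xi\le\xi'$, and consider the first inspected box value or slot on which the two walks differ. If there is none, the outputs agree. Otherwise both walks are at the same node $u$, so both outputs begin with $u$. The two inspected values are comparable and distinct. Hence the walk on $\xi$ sees $\bot$ and stops low, or the walk on $\xi'$ sees $\top$ and stops high. In both cases $H(\xi)\le H(\xi')$.
\end{proof}

\subsubsection{Encoding the Slots by Bits}
Let $m=\lfloor\gamma^2rW/400\rfloor$, and let $s$ be the largest even integer with $ms\le n-K$. Then $m=O(\log^9n)$ and $ms=(1-o(1))n$. We divide $z\in\{0,1\}^{n-K}$ into $m$ \emph{blocks} $z^1,\dots,z^m$ of $s$ bits each and ignore the leftover bits.

Each block stores many slots. Say that a set of slots \emph{covers} a box if it contains more than a $1-\gamma$ fraction of the slots of that box. The next two lemmas are proved in Appendix~\ref{app:helper}.

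\begin{lemma}\label{lem:assign}
There is a map $\varphi$ from slots to $[m]$ such that, for every $\cQ\subseteq[m]$ with $|\cQ|\le(1-2\gamma)m$, the boxes covered by $\varphi^{-1}(\cQ)$ have total size at most $rW/400$.
\end{lemma}

Put $a=(1-\gamma)\log n$. Call a product distribution on $\{0,1\}^s$ \emph{diffuse} if at least $\gamma s$ of its coordinates have log-odds in $[-a,a]$. Let $\mu_0$ be the uniform distribution, and let $\cM$ be the set of strings of weight $s/2$.

\begin{lemma}\label{lem:color}
For every nonempty set $\cA$ with $\log|\cA|\le n^{\gamma/3}$ there is a surjection $\chi:\cM\to\cA$ such that, for every $\alpha\in\cA$ and every diffuse $\mu$,
\[
\left|\frac{\mu(\chi^{-1}(\alpha))}{\mu_0(\chi^{-1}(\alpha))}-\frac{\mu(\cM)}{\mu_0(\cM)}\right|\le\frac1n .
\]
\end{lemma}

For $c\in[m]$, let $\cA_c$ be the set of assignments of proper states to the slots in $\varphi^{-1}(c)$. There are at most $2^rW$ slots, $2^r\le n^{\gamma/4}$, and $\log|\cG|=O(\tau R\log r)$. So $\log|\cA_c|\le n^{\gamma/3}$, and Lemma~\ref{lem:color} provides a map $\chi_c:\cM\to\cA_c$.

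The block $z^c$ determines the slots in $\varphi^{-1}(c)$. They are all $\bot$ if its weight is below $s/2$, all $\top$ if its weight is above $s/2$, and given by $\chi_c(z^c)$ otherwise. This defines $\xi(z)$. Distinct strings in $\cM$ are incomparable, so $z\mapsto\xi(z)$ is monotone. By Lemma~\ref{lem:mono}, so is
\[
h(z)=H(\xi(z)).
\]
We let $f_n$ be the function that Lemma~\ref{lem:embed} builds from $h$. It does not depend on $p$ or $\delta$.

\subsection{Upper Bound}
\begin{lemma}\label{lem:threshold}
For every $t\in\{0,1\}^{r-1}$, a deterministic algorithm decides whether $H(\xi)\ge t$ by probing at most $4W$ slots.
\end{lemma}

\begin{proof}
Let $u_j=t_1\cdots t_{j-1}$, which is a node of level $j$. We can test whether $u_j$ is passed as follows. Probe all of $B_{u_j}$ and compute $V_{u_j}$. Reject if it is $\bot$ or $\top$, and otherwise write it as $(e_j,k_j)$. For $i=j-1,\dots,1$, check that $k_{i+1}$ fits $B_{u_i}$, let $(e_i,k_i)$ be the content it reveals, and check that $e_i=t_i$. By Lemma~\ref{lem:box}, each revealed content equals $V_{u_i}$. So all checks succeed exactly when the walk passes $u_1,\dots,u_j$. The test probes at most $|B_{u_j}|+rL$ slots.

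The passed nodes among $u_1,\dots,u_{r-1}$ form an initial segment, and we find its length $j^*$ by binary search. Start with $j=0$. For $i=\ell-1,\dots,0$, test the node of level $j+2^i$, and add $2^i$ to $j$ if it is passed. The node tested in step $i$ has grade $i$. The search therefore probes at most $\sum_iW/2^i+\ell rL\le2W+\ell rL$ slots.

If $j^*\ge1$, we have learned $e_{j^*}$, and $H(\xi)$ begins with $t_1\cdots t_{j^*-1}e_{j^*}$. This settles the comparison when $e_{j^*}\ne t_{j^*}$ or $j^*=r-1$. In all other cases the walk reaches $u_{j^*+1}$ and stops there. We then carry out Steps 1 and 2 at that node and learn $H(\xi)$, with at most $W+L$ probes. The total is at most $3W+(\ell r+1)L\le4W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
A slot is probed by reading one block. Lemmas~\ref{lem:threshold} and~\ref{lem:embed} give
\[
\DT(f_n)\le4Ws+r\le\frac{4Wn}{m}+r=O\Big(\frac{n}{\gamma^3\log n}\Big).
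\]
To obtain the bound on $\N_\delta(f_n)$, answer each query of the tree by $\textsc{Check}(\delta/n)$.
\end{proof}

\subsection{Lower Bound}
We first prove a lower bound for algorithms that probe slots exactly, and then reduce noisy readings to such probes. All $o(1)$ terms below are uniform in the algorithm and in $\delta$.

\subsubsection{The Hard Distribution}
Choose a secret $b\in\{0,1\}^{r-1}$ uniformly. A node is \emph{on the path} if it is a prefix of $b$. Independently, make each row of each box \emph{live} with probability $r^{-3}$ and \emph{dead} otherwise. Mark a uniformly random set of $\tau-1$ slots in each live row, and of $\tau$ slots in each dead row. The \emph{true key} of a box declares its live rows live and lists the marks of its dead rows.

For a node $u$ on the path, let $\sigma_u\in\cG$ consist of the bit $b_{|u|+1}$ and the true key of the parent's box. For the root, use any fixed key. For $u$ off the path, let $\sigma_u=0$. Choose the shares of $B_u$ uniformly, subject to the condition that the shares in its live rows sum to $\sigma_u$. If there is no live row, impose no condition. This defines a random $\xi$ in which every slot is proper.

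A box has between $1$ and $2r^2$ live rows except with probability $2e^{-r^2/3}$. If this holds for every box on the path, then their true keys fit and the walk follows $b$. Hence
\begin{equation}\label{eq:Hb}
\P(H(\xi)=b)=1-o(1).
\end{equation}

\subsubsection{Exact Probes}
\begin{lemma}\label{lem:probe}
Let a randomized algorithm adaptively probe slots of $\xi$. The probability that it outputs $b$ while the boxes covered by its probes have total size at most $rW/400$ is $o(1)$.
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic and never repeats a probe. A box with at least one live row is \emph{opened} by the probe to the last unprobed slot of its live rows.

\emph{Step 1: simulation with an oracle.} Consider an oracle that, given a node $u$, returns $b_{|u|+1}$ if $u$ is on the path and ``off'' otherwise. A simulator draws all flags in advance, together with an independent uniform share for each slot. It answers each probe with these values, except that when a probe opens $B_u$ it changes that one share so that the live rows sum to $\sigma_u$. The answers and $b$ then have the correct joint distribution.

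To compute $\sigma_u$, the simulator needs only the oracle's answer at $u$. It already knows that answer if the box of a child of $u$ on the path was opened earlier. Otherwise it \emph{calls} the oracle at $u$.

\emph{Step 2: calls are made only at covered boxes.} Let $\cE_u$ be the event that the oracle is called at $u$ although the probes so far, including the current one, do not cover $B_u$. We claim that
\begin{equation}\label{eq:Eu}
\P(\cE_u)\le e^{-\gamma R/24}+e^{-\gamma r^2/(4\tau)} .
\end{equation}

Fix $b$, the shares drawn in advance, and all flags outside $B_u$. Define a \emph{reference run} by two changes to the simulation. First, no share of $B_u$ is ever changed. Second, the run halts just before any probe that would cover $B_u$ or open the box of a child of $u$ on the path. The true key of $B_u$ is stored only in that child's box. So the reference run depends on the flags of $B_u$ only through the flags it probes. On $\cE_u$, the simulation and the reference run make the same probes up to and including the one that opens $B_u$.

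Call a row of $B_u$ \emph{unresolved} if, at the end of the reference run, it is not fully probed and fewer than $\tau$ of its marks have been seen. On $\cE_u$, no unresolved row is live.

We show that many rows are unresolved. Continue the reference run by probing the rest of $B_u$, and list the flags of each row in the order probed. The rows are independent and their distributions are invariant under permutations. So these lists are independent and distributed like the rows themselves. Call a row \emph{quick} if its list has $\tau$ marks among the first $(1-\gamma/4)w_u$ places. This has probability at most $(1-\gamma/4)^\tau\le\gamma/8$. By Lemma~\ref{lem:conc}, fewer than $\gamma R/4$ rows are quick, except with probability $e^{-\gamma R/24}$. In that case at least $\gamma R/4$ rows are unresolved. Otherwise the reference run would have probed more than $(1-\gamma/2)(1-\gamma/4)Rw_u>(1-\gamma)|B_u|$ slots of $B_u$.

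Given the flags seen in the reference run, the rows are still independent. A live row can be generated from a dead row by erasing a random mark. If a partial view of a dead row misses a mark, the erasure leaves that view unchanged with probability at least $1/\tau$. So the likelihood ratio of live to dead is at least $1/\tau$ for each unresolved row, and its conditional probability of being live is at least $r^{-3}/\tau$. The probability that none of $\gamma R/4$ such rows is live is at most $e^{-\gamma r^2/(4\tau)}$. This proves \eqref{eq:Eu}. There are fewer than $2^r$ nodes, so with probability $1-o(1)$ no $\cE_u$ occurs.

\emph{Step 3: counting the oracle's answers.} It remains to bound the probability that the output is $b$ and the called boxes have total size at most $rW/400$. Fix the flags and the shares drawn in advance, which are independent of $b$. In such a run there are at most $n_i=\lfloor r2^i/400\rfloor$ calls at nodes of grade $i$. At most $r/2^{i+1}$ of them return a bit, because this is the number of levels of grade $i$.

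For each $i$, list the answers at grade $i$ in order and pad the list with ``off'' to length $n_i$. These lists determine the run, and hence its output. For $i\le5$ there are at most $3^{n_i}$ possible lists. For $i\ge6$, with $\lambda=4^{-i}$, there are at most
\[
\sum_{j\le r/2^{i+1}}\binom{n_i}{j}2^j\le\lambda^{-r/2^{i+1}}(1+2\lambda)^{n_i}\le2^{\,r(i+3/400)/2^i}.
\]
The binary logarithm of the number of possible outputs is therefore at most
\[
\frac{63\log_23}{400}\,r+r\sum_{i\ge6}\frac{i+3/400}{2^i}<0.25\,r+0.22\,r<\frac r2 .
\]
The uniform secret $b$ is one of these outputs with probability at most $2^{r/2}/2^{r-1}=o(1)$.
\end{proof}

\subsubsection{Noisy Readings}
Given $\xi$, let $\alpha_c\in\cA_c$ be its restriction to $\varphi^{-1}(c)$. Draw the blocks independently, with $z^c$ uniform on $\chi_c^{-1}(\alpha_c)$, and set the leftover bits to zero. Then $h(z)=H(\xi)$.

Consider an algorithm that computes $h$ from noisy readings, with error probability at most $\delta$ and finite expected cost. By truncating it we may assume that its number $M$ of readings is bounded and that its error probability is at most $\delta+1/n$.

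The \emph{score} of a bit is $\Lambda$ times the number of its readings that returned $1$, minus $\Lambda$ times the number that returned $0$. A bit is \emph{exposed} from the first time that its score exceeds $a-\Lambda$ in absolute value. A block is \emph{breached} once more than $(1-\gamma)s$ of its bits are exposed.

\begin{lemma}\label{lem:breach}
With probability at least $1-\delta-o(1)$, the algorithm breaches more than $(1-2\gamma)m$ blocks.
\end{lemma}

\begin{proof}
We simulate the readings by probing slots. Until block $c$ is breached, we answer its readings with noisy readings of a dummy string drawn uniformly from $\cM$. When it is breached, we probe all slots in $\varphi^{-1}(c)$ and learn $\alpha_c$. We then draw $z^c$ from the uniform distribution on $\chi_c^{-1}(\alpha_c)$, conditioned on the answers given so far for this block, and use it for all later readings.

For each fixed $\xi$, we claim that the simulated and true runs are within total variation distance $m/n$. Switch the blocks from true to simulated one at a time. When block $c$ is switched, fix the randomness of the algorithm and of all other blocks. What remains is a deterministic strategy for reading block $c$. Let $\omega$ be its transcript up to the breach, or up to the end if there is no breach.

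Let $P_0(\omega)$ be the probability of $\omega$ when the block has distribution $\mu_0$, and let $\mu_\omega$ be the corresponding posterior. This posterior is the product distribution whose log-odds are the scores. It is diffuse, because at least $\gamma s$ bits were unexposed before the last reading, and that reading changes one score by $\Lambda$. By Bayes' rule, if the block is uniform on a set $\cS$, then $\omega$ has probability
\[
P_0(\omega)\,\frac{\mu_\omega(\cS)}{\mu_0(\cS)} .
\]
Take $\cS=\chi_c^{-1}(\alpha_c)$ and $\cS=\cM$, apply Lemma~\ref{lem:color}, and sum over $\omega$. The two distributions of $\omega$ are within $1/n$ of each other. Given $\omega$, the true and simulated blocks continue with the same distribution. This proves the claim.

Now abort the simulation before it probes the slots of more than $(1-2\gamma)m$ blocks. By Lemma~\ref{lem:assign}, the boxes it covers have total size at most $rW/400$. By Lemma~\ref{lem:probe}, it outputs $b$ with probability $o(1)$. So the probability that the true run outputs $b$ and breaches at most $(1-2\gamma)m$ blocks is at most $o(1)+m/n=o(1)$. By \eqref{eq:Hb}, the true run outputs $b$ with probability at least $1-\delta-o(1)$, and the lemma follows.
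\end{proof}

\begin{lemma}\label{lem:cost}
If $X$ is the number of exposed bits, then $D\,\E[M]\ge(a-\Lambda)\,\E[X]-2n$.
\end{lemma}

\begin{proof}
Fix $z$ and a bit $i$. Let $S$ be the score of this bit multiplied by $2z_i-1$, frozen when the bit is exposed. Until then, each reading of the bit changes $S$ by $+\Lambda$ with probability $1-p$ and by $-\Lambda$ with probability $p$. The mean change is $D$. Let $Y_i$ be the final value of $S$, and let $M_i$ be the number of readings of the bit. Optional stopping gives $\E[Y_i]\le D\,\E[M_i]$.

Let $U_i\ge0$ be the largest value taken by $-S$. Since $e^{-S}$ is a nonnegative martingale of mean one, $\P(U_i\ge y)\le e^{-y}$ for $y>0$. Hence $\E[U_i]\le1$. We also have
\[
Y_i\ge(a-\Lambda)\,\mathbf 1\{i\text{ is exposed}\}-2U_i .
\]
Indeed, $Y_i\ge-U_i$ always holds, and if the bit is exposed then $Y_i>a-\Lambda$ or $U_i>a-\Lambda$. Take expectations and sum over $i$.
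\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Lemma~\ref{lem:breach} gives $\E[X]\ge(1-\delta-o(1))(1-2\gamma)(1-\gamma)ms$. Recall that $ms=(1-o(1))n$ and $a=(1-\gamma)\log n$. By Lemma~\ref{lem:cost},
\[
\E[M]\ge(1-\delta-4\gamma-o(1))\frac{n\log n}{D}\ge(1-\delta-\varepsilon)\frac{n\log n}{D}.
\]
So every algorithm for $h$ has at least this expected cost on some input. By Lemma~\ref{lem:embed}, the same is true of every algorithm for $\MAX_{f_n}$.
\end{proof}

\section{Extension to Polynomial Gaps}\label{sec:ext}
When the number of variables is unrestricted, a simpler construction gives a polynomial gap. It concatenates monotone versions of the cheat sheets of \citet{abk}.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
For a $v\times v$ bit array $Z$, let $G(Z)=1$ if some row consists of ones. Put $q=\lceil10\log v\rceil$. A \emph{stage} consists of arrays $Z_1,\dots,Z_q$ and one \emph{sheet} for each $\beta\in\{0,1\}^q$. Let $\alpha=(G(Z_1),\dots,G(Z_q))$, read as a binary number.

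A sheet is a list of $O(qv\log v)$ pairs of bits, in which $01$ encodes $0$ and $10$ encodes $1$. Under a fixed surjective decoding, the string encoded in sheet $\beta$ selects a row of $Z_i$ for each $i$ with $\beta_i=1$, and one entry from every row of $Z_i$ for each $i$ with $\beta_i=0$. We define $\mathrm{check}_\beta\in\{0,1,2\}$ by a scan. First scan the pairs of the sheet, returning $0$ on meeting $00$ and $2$ on meeting $11$. Then scan the selected entries. On meeting an entry of $Z_i$ different from $\beta_i$, return $0$ if the entry is $0$, and $2$ if it is $1$. If the scan finishes, return $1$.

The scan makes $O(v\log^2v)$ queries, and $\mathrm{check}_\beta=1$ implies $\alpha=\beta$. It is monotone: where the scans of two comparable inputs first differ, the smaller returns $0$ or the larger returns $2$. Since $\alpha$ is monotone, so is the \emph{digit} $e=3\alpha+\mathrm{check}_\alpha$.

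Take $v$ stages on disjoint variables. Let $h$ be the number with digits $e_1,\dots,e_v$ in base $3\cdot2^q$, most significant first, except that all digits after the first one with $e_j\not\equiv1\pmod3$ are replaced by $0$. Comparing the first differing digits shows that $h$ is monotone. We apply Lemma~\ref{lem:embed} with $K=(3\cdot2^q)^v$.

\emph{Upper bound.} To compare $h$ with $t$, go through the digits $t_j$ in order. If $t_j=3\beta+1$ and $\mathrm{check}_\beta=1$ in stage $j$, then $e_j=t_j$ and we continue. Otherwise we compute $e_j$ with $O(qv^2)$ queries. If $e_j\ne t_j$, the comparison is settled. If $e_j=t_j$, then $e_j\not\equiv1\pmod 3$, so all later digits of $h$ are $0$ and it is settled again. Hence $\DT(f)=O(v^2\log^2v)$, and $\N_{1/3}(f)=O(v^2\log^3v)$ by Lemma~\ref{lem:check}.

\emph{Lower bound.} Let $F$ be the partial function that returns $\alpha$ on stages with $\mathrm{check}_\alpha=1$. Suppose that an algorithm computes $F$ with at most $v^2$ exact queries and error probability $1/3$. Given any arrays $Z_1,\dots,Z_q$, run it as if all sheets were filled with zeros. Until it touches sheet $\alpha$, this is also its run on a valid stage in which only sheet $\alpha$ is filled in. So with probability at least $2/3$ it touches sheet $\alpha$ or outputs $\alpha$. Guessing among these at most $v^2+1$ candidates computes $q$ copies of $G$ with probability at least $2/(3v^2+3)>(3/4)^q$. For large $v$ this contradicts parts (a) and (b) of Lemma~\ref{lem:query}.

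Thus $\mathsf R(F)>v^2$, in the notation of that lemma. When all $v$ stages are valid, $h$ reveals $F$ on each of them. So $\mathsf R(h)=\Omega(v^3)$ by Lemma~\ref{lem:query}(c). Expected and worst-case costs agree up to a constant factor, by truncation and a majority vote. Lemma~\ref{lem:embed} transfers the bound to $\MAX_f$, and exact comparisons can simulate noisy ones.
\end{proof}

Parametric search \citep{megiddo} solves every $\MAX_f$ with $O(\DT(f)^2)$ exact comparisons. It runs the tree for $f$ at the unknown threshold $\val_f(x)$ and answers each query by one more run of the tree. The largest possible exponent in the noiseless statement of Theorem~\ref{thm:poly} therefore lies between $3/2$ and $2$, and we leave its value open. We also do not know whether any natural bottleneck problem shows the gap of Theorem~\ref{thm:main}.

\appendices
\section{Useful Lemmas}

\begin{lemma}[{\citealp[Lemma 13]{guxu}}]\label{lem:check}
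For $\eta\in(0,1/2)$, the true answer to a noisy query can be determined with error probability at most $\eta$ by repeating the query, in expectation, at most
\[
\frac1{1-2p}\left\lceil\frac{\log((1-\eta)/\eta)}{\Lambda}\right\rceil\le\frac{\log(1/\eta)+\Lambda}{D}
\]
times.
\end{lemma}

\begin{lemma}[Binary search with backtracking; \citealp{feige}]\label{lem:search}
Suppose that an unknown $j^*\in\{0,\dots,n\}$ can be tested for $j^*\ge j$, for any $j$, and that each test is correct with probability at least $2/3$ given the past. Then $O(\log n)$ tests identify $j^*$ with probability at least $9/10$.
\end{lemma}

\begin{lemma}[Hoeffding and Chernoff bounds]\label{lem:conc}
Let $Y$ be a sum of independent variables $Y_i\in[0,c_i]$. For $y>0$, each of $\P(Y-\E Y\ge y)$ and $\P(\E Y-Y\ge y)$ is at most $\exp(-2y^2/\sum_ic_i^2)$. If all $c_i=1$ and $\E Y\le\lambda$, then $\P(Y\ge2\lambda)\le e^{-\lambda/3}$.
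\end{lemma}

\begin{lemma}\label{lem:query}
Let $\mathsf R$ denote worst-case randomized query complexity with exact queries and error probability $1/3$. There is an absolute constant $c_0>0$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item The OR of $v$ ANDs of $v$ bits each, on distinct variables, has $\mathsf R\ge c_0v^2$ \citep{jk}.
\item For a nonconstant Boolean function $G$, an algorithm that makes at most $c_0q\,\mathsf R(G)$ queries computes $G$ on all of $q$ separate inputs with worst-case success probability at most $(3/4)^q$ \citep{drucker12}.
\item For a partial function $F$ with any finite range, computing $F$ on $v$ separate inputs has complexity at least $c_0v\,\mathsf R(F)$ \citep{jks}.
\end{enumerate}
\end{lemma}

\section{Helper Lemmas for Theorem~\ref{thm:main}}\label{app:helper}

\begin{proof}[Proof of Lemma~\ref{lem:assign}]
Assign the slots to blocks uniformly and independently, and fix $\cQ$. The boxes are covered independently. By Lemma~\ref{lem:conc}, $B_u$ is covered with probability at most $e^{-2\gamma^2|B_u|}$. The total size $T$ of the covered boxes therefore satisfies
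\[
\E\big[e^{\gamma^2T}\big]\le\prod_u\big(1+e^{-\gamma^2|B_u|}\big)\le\exp\big(2^re^{-\gamma^2r^7}\big)\le2 .
\]
Hence $\P(T>rW/400)\le2e^{-m}$. There are at most $2^m$ sets $\cQ$, and $2^m\cdot2e^{-m}<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Put $\rho=\exp(-n^{\gamma/2})$. A diffuse distribution gives each string probability at most
\[
(1+e^{-a})^{-\gamma s}\le\exp(-\gamma sn^{\gamma-1}/2)\le\rho ,
\]
since $s=\Omega(n/\log^9n)$. Choose the values of $\chi$ uniformly and independently. For a fixed diffuse $\mu$ we have $\sum_z\mu(z)^2\le\rho$. By Lemma~\ref{lem:conc}, for fixed $\alpha$ the inequality
\begin{equation}\label{eq:dev}
\Big|\mu(\chi^{-1}(\alpha))-\frac{\mu(\cM)}{|\cA|}\Big|\le\rho^{1/3}
\end{equation}
fails with probability at most $2\exp(-2\rho^{-1/3})$.

Every diffuse distribution is a mixture of diffuse distributions whose log-odds all lie in $\{\pm a,\pm\infty\}$. There are at most $4^s$ of the latter, and \eqref{eq:dev} is preserved under mixtures. Since $4^s|\cA|\cdot2\exp(-2\rho^{-1/3})<1$, some $\chi$ satisfies \eqref{eq:dev} for all $\alpha$ and all diffuse $\mu$.

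The distribution $\mu_0$ is diffuse, and $\mu_0(\cM)\ge1/(s+1)$. Put $\zeta=(s+1)|\cA|\rho^{1/3}$, which is smaller than any fixed power of $1/n$, and put $A=\mu(\cM)/\mu_0(\cM)\le s+1$. By \eqref{eq:dev}, each $\chi^{-1}(\alpha)$ is nonempty, and
\[
\frac{\mu(\chi^{-1}(\alpha))}{\mu_0(\chi^{-1}(\alpha))}=\frac{A+\zeta_1}{1+\zeta_2}\qquad\text{with }|\zeta_1|,|\zeta_2|\le\zeta .
\]
This differs from $A$ by at most $2(s+2)\zeta\le1/n$.
\end{proof}

\end{document}
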